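# COMPACT FORMULATIONS FOR LOT-SIZING WITH SALES, CONSTANT CAPACITIES AND FINITE-STATE PRODUCTION RULES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider single-item lot-sizing with bounded sales, safety stocks and demands of either sign, where the permitted production patterns are the paths of a state graph. We show that the convex hull of solutions has an extended formulation whose size is polynomial in the size of the graph and in the number of distinct sums of production bounds. The sales bounds, demands and stock bounds may be arbitrary real numbers, and do not affect the size bound. For any fixed number of capacity values, this gives polynomial-size formulations with start-ups, run-length restrictions and fixed charges on stock. It also gives them for paths in fixed charge networks whose set-up arcs off the path have a fixed number of capacity values. The model has no separate backlog variables, and we show that adding them can force size $2^{\Omega(\sqrt n)}$ over $n$ periods.

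**Keywords:** lot-sizing, sales, constant capacities, start-ups, fixed charge networks, extended formulations.

## 1 Introduction

Tight formulations of the Wagner-Whitin model [19] and its variants are a standard means of strengthening multi-item production planning models [14]. Loparic, Pochet and Wolsey [10] introduced bounded sales and safety stocks, and described the convex hull when production is uncapacitated. They announced a polynomial algorithm and valid inequalities for constant capacities. As further cases needing treatment they named start-ups, backlogging, and paths with demands of both signs in fixed charge networks.

Without sales, the constant capacity problem has a compact formulation because its extreme points use only polynomially many stock levels [8], [13]. The same counting argument gives polynomial algorithms whenever the production bounds have few distinct sums [9], [12]. With sales, the stock levels involve arbitrary subset sums of the sales bounds. An algorithm can avoid these by sorting the sales by price, but a formulation must serve all prices at once.

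The uncapacitated model with sales was taken further by Verweij and Wolsey [18]. For constant capacities, the closest work is that of Di Summa and Wolsey [6]. They describe the convex hull of a set motivated by lot-sizing with sales as an intersection of $2^n$ mixing polyhedra. Their set is a dual network set. The general formulations for such sets [4] need not have polynomial size, although Zambelli [20] has shown that optimization is strongly polynomial. Start-ups and run-length restrictions fall outside this class.

Below we show that sales can be added to any finite-state model to which the counting argument applies, at a polynomial cost in formulation size. We first specify the model and examine its extreme points.

A *production rule* over $n$ periods is a directed multigraph with node layers $N_0=\{g_0\},N_1,\dots,N_n$. The arcs in $E_t$ lead from $N_{t-1}$ to $N_t$, and every node lies on a path from $g_0$ to $N_n$. Each arc $e$ has a production interval $[B_e,C_e]$. Each node $g$ has a stock interval $[L_g,U_g]$, with $L_{g_0}=U_{g_0}=s_0$. Period $t$ has a demand $d_t$ and a sales bound $u_t\ge0$. All data are finite real numbers, and only the $u_t$ are restricted in sign.

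The variables are

$z_e$: equal to 1 if arc $e$ is used, and 0 otherwise,
$x_e$: the amount produced on arc $e$,
$v_t$: the amount sold in period $t$,
$s_t$: the stock after period $t$.

Writing $g(e)$ for the head of $e$, let $X$ be the set of *plans* $(z,x,v,s)$ satisfying

$$
(F1)\qquad
\begin{aligned}
&z \text{ is the incidence vector of a path from } g_0 \text{ to } N_n,\\
&B_ez_e\le x_e\le C_ez_e &&\text{for all } e,\\
&s_{t-1}+\sum_{e\in E_t}x_e=d_t+v_t+s_t &&\text{for } t=1,\dots,n,\\
&0\le v_t\le u_t &&\text{for } t=1,\dots,n,\\
&\sum_{e\in E_t}L_{g(e)}z_e\le s_t\le\sum_{e\in E_t}U_{g(e)}z_e &&\text{for } t=1,\dots,n.
\end{aligned}
$$

Let $q$ be the number of arcs. Define the set of *production sums*

$$
\mathcal K=\Big\{\sum_{e\in P}c_e:\ P\text{ a directed path, possibly empty},\ c_e\in\{B_e,C_e\}\Big\},
$$

and put $K=|\mathcal K|$. If all production intervals are $\{0\}$ or $[0,C]$, then $K\le n+1$.

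We may assume that $N_n$ is a single node whose stock interval is a point. Otherwise add a period with no production, demand $\min_g L_g$, sales bound $\max_g U_g-\min_g L_g$ and final stock 0. Every plan extends uniquely, $q$ at most doubles, and $K$ is unchanged.

The *clearance* of a node visited by a plan is the distance from the stock to the nearer end of the node's stock interval. The nodes of clearance zero cut the horizon into *regeneration intervals*. The first part of the next observation is the argument of Florian and Klein [8].

**Observation 1.1** *At an extreme point of $\operatorname{conv}(X)$:*

1. *each regeneration interval has at most one production or sales quantity strictly between its bounds;*
2. *each clearance is a combination of the numbers $B_e,C_e,L_g,U_g,d_t,u_t$ with coefficients in $\{0,\pm1\}$.*

**Proof.** Suppose that an interval has two such quantities. Change them so that one adds $\delta$ to the stock and the other removes $\delta$. Only stocks of positive clearance change, so the plan stays feasible for small $\delta$ of either sign. This contradicts extremality.

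Now take a node inside an interval. On at least one side of it, all quantities of the interval are at their bounds. Summing the balance equations on that side gives part 2. ∎

In Section 2 we prove that $\operatorname{conv}(X)$ has an extended formulation of size polynomial in $q$ and $K$. The construction separates the low binary digits of the sales from the high ones, and treats the nodes of a plan in order of increasing clearance. Processing digits with bounded carries is the idea behind the threshold circuits of Beimel and Weinreb [3], which were used for approximate knapsack formulations in [2]. Digit expansions also underlie the formulation for divisible capacities in [5].

Section 3 specializes the result to constant capacities and start-ups, and Section 4 to paths in fixed charge networks. In Section 5 we show that backlog variables cannot be added in general.

## 2 The Convex Hull

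A *formulation* of a polytope is a system $M\zeta\le b$ together with a linear map taking its solution set onto the polytope. Its *size* is its number of variables and constraints. We call it *bounded* if $M\zeta\le0$ implies $\zeta=0$.

**Theorem 2.1** *For arbitrary real data, $\operatorname{conv}(X)$ has a formulation of size $O(n^4q^7K^4\log 2q)$.*

*If the data are integers of absolute value at most $D$, where $D\ge2$, then a formulation of size $O(n^4q^6K^4\log(qD))$ can be constructed in time polynomial in $q$, $K$ and $\log D$.*

A small example shows the idea. Three sales have bounds $(1003,502,251)$ and must total 1254. Along some path of the rule, the first two cumulative sales must lie in $[500,1500]$. One solution is

$$
v=(1003,0,251)=(896,0,128)+(107,0,123).
$$

The first summand consists of multiples of 64 and lies below $(896,384,128)$. The second lies below the remaining bounds $(107,118,123)$.

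Replace the second summand by any vector between 0 and these remaining bounds with the same total 230. The first two cumulative sales then lie in $[896,1121]$, so the solution stays feasible. Thus the fine part can be chosen from a simple polytope, independently of the path. The path need only be checked against the coarse part, with a safety margin. We shall repeat this separation at every scale.

We work first with a simpler set. A *corridor* consists of $m$ items with bounds $u_1,\dots,u_m\ge0$, and a directed multigraph $H$. Each node $w$ of $H$ has a *position* $\pi(w)\in\{0,\dots,m\}$ and a *window* $I_w=[\ell_w,h_w]$. Positions increase strictly along arcs. The source $o$ has position 0 and window $\{0\}$. The sink $o'$ has position $m$, and its window is a point. For $v\in\mathbb R^m$ write

$$
J(a,b)=\{\pi(a)+1,\dots,\pi(b)\},\qquad v(a,b)=\sum_{j\in J(a,b)}v_j .
$$

A *solution* of the corridor is a pair $(\chi^P,v)$, where $\chi^P$ is the arc incidence vector of a path $P$ from $o$ to $o'$, $0\le v\le u$, and $v(o,w)\in I_w$ for every node $w$ of $P$.

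A *scale* is either 0 or a number $2^k$ with $k\in\mathbb Z$. For $0\le v\le u$, put $u^0=u$ and $v^0=v$. For a scale $\varepsilon>0$, define

$$
u_j^\varepsilon=\max\{0,\ \varepsilon\lfloor u_j/\varepsilon\rfloor-\varepsilon\},\qquad
v_j^\varepsilon=\min\{u_j^\varepsilon,\ \varepsilon\lfloor v_j/\varepsilon\rfloor\}.
$$

**Lemma 2.2** *For scales $\varepsilon<\eta$ and every item $j$,*

$$
0\le v_j^\varepsilon-v_j^\eta\le u_j^\varepsilon-u_j^\eta
\qquad\text{and}\qquad u_j-u_j^\eta\le2\eta .
$$

**Proof.** We omit the index $j$. The last inequality is immediate from the definition.

If $u^\eta>0$, then $u^\eta+\eta$ is a multiple of $\eta$ that does not exceed $u$. Since $\varepsilon$ is zero or divides $\eta$, this gives

$$
u^\varepsilon\ge u^\eta+\eta-\varepsilon. \tag{1}
$$

Hence $u^\eta\le u^\varepsilon$ in all cases, and it follows that $v^\eta\le v^\varepsilon$.

If $v^\eta=u^\eta$, the remaining inequality follows from $v^\varepsilon\le u^\varepsilon$. Otherwise $v^\eta=\eta\lfloor v/\eta\rfloor$ and $u^\eta>0$. Then $v^\varepsilon-v^\eta\le\eta-\varepsilon$, and (1) applies. ∎

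For a node $w$ and a scale $\varepsilon$, define:

1. the margin $r_w^\varepsilon=(u-u^\varepsilon)(o,w)$, which satisfies $0\le r_w^\varepsilon\le2m\varepsilon$;
2. the reduced window $I_w^\varepsilon=[\ell_w,\ h_w-r_w^\varepsilon]$, which may be empty;
3. the set $\Gamma_w^\varepsilon$, equal to $\{\ell_w,h_w\}$ if $\varepsilon=0$, and otherwise to the set of multiples of $\varepsilon$ within distance $6m\varepsilon$ of $\ell_w$ or $h_w$.

Note that $|\Gamma_w^\varepsilon|=O(m)$.

Fix a finite set $\mathcal S$ of scales containing 0. A *state* is a tuple $\sigma=(\varepsilon;a,\alpha;b,\beta)$ with $\varepsilon\in\mathcal S$, $\pi(a)<\pi(b)$, $\alpha\in\Gamma_a^\varepsilon$ and $\beta\in\Gamma_b^\varepsilon$. Let $W(\sigma)$ be the set of pairs $(\chi^P,v)$ such that $P$ is a path from $a$ to $b$, $v$ vanishes outside $J(a,b)$, and

$$
0\le v\le u^\varepsilon,\qquad \alpha+v(a,b)=\beta,\qquad
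\alpha+v(a,w)\in I_w^\varepsilon\ \text{ for each inner node } w \text{ of } P. \tag{2}
$$

The *root* is the state $(0;o,0;o',\ell_{o'})$. Its set $W$ is the solution set of the corridor.

Each state $\sigma=(\varepsilon;a,\alpha;b,\beta)$ has three kinds of *moves*. A move $\rho$ consists of a polytope $Q_\rho$ and at most two child states. In each polytope, $v$ vanishes outside $J(a,b)$.

**Arc.** Choose an arc $e$ from $a$ to $b$. There are no children, and

$$
Q_\rho=\{(\chi^e,v):\ 0\le v\le u^\varepsilon,\ v(a,b)=\beta-\alpha\}.
$$

**Split.** Choose a node $c$ with $\pi(a)<\pi(c)<\pi(b)$, and a value $\gamma\in\Gamma_c^\varepsilon\cap I_c^\varepsilon$. The children are $(\varepsilon;a,\alpha;c,\gamma)$ and $(\varepsilon;c,\gamma;b,\beta)$, and $Q_\rho=\{0\}$.

**Coarsen.** Let $\eta$ be the next larger scale in $\mathcal S$, if there is one. Choose as the only child a state $(\eta;a,\alpha';b,\beta')$ with

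$$
0\le\alpha-\alpha'\le r_a^\eta-r_a^\varepsilon , \tag{3}
$$

and let

$$
Q_\rho=\{(0,v):\ 0\le v\le u^\varepsilon-u^\eta,\ v(a,b)=(\beta-\alpha)-(\beta'-\alpha')\}.
$$

A child has either a shorter range of positions, or the same range and a larger scale. So the child relation is acyclic.

A *derivation* from a state consists of one of its moves $\rho$, a point of $Q_\rho$, and a derivation from each child of $\rho$. Its *value* is the sum of all the points chosen. The next two propositions show that the moves are valid and that they suffice.

**Proposition 2.3** *For every move $\rho$ of a state $\sigma$,*

$$
Q_\rho+\sum_{\tau\text{ child of }\rho}W(\tau)\ \subseteq\ W(\sigma). \tag{4}
$$

**Proof.** For an arc move, the path has no inner nodes and (2) holds directly.

For a split, concatenate the two paths and add the two sales vectors. At $c$ we have $\alpha+v(a,c)=\gamma\in I_c^\varepsilon$. For a node $w$ after $c$, we have $\alpha+v(a,w)=\gamma+v(c,w)$. So the other conditions in (2) are inherited from the children.

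For a coarsening, take $(\chi^P,v')$ in the child's set and $(0,v'')\in Q_\rho$, and put $v=v'+v''$. Then $0\le v\le u^\varepsilon$ and $\alpha+v(a,b)=\beta$. At an inner node $w$,

$$
\alpha+v(a,w)=\big[\alpha'+v'(a,w)\big]+\big[\alpha-\alpha'+v''(a,w)\big].
$$

The first bracket lies in $[\ell_w,h_w-r_w^\eta]$. By (3), the second is nonnegative and at most

$$
r_a^\eta-r_a^\varepsilon+(u^\varepsilon-u^\eta)(a,w)=r_w^\eta-r_w^\varepsilon .
$$

Their sum therefore lies in $I_w^\varepsilon$. ∎

Given a solution $(\chi^P,v)$ and a node $w$ of $P$, let $\delta_w$ be the distance from $v(o,w)$ to the nearer end of $I_w$. The *scale of $w$*, written $\varepsilon(w)$, is 0 if $\delta_w=0$. Otherwise it is the unique power of two with

$$
2m\,\varepsilon(w)\le\delta_w<4m\,\varepsilon(w). \tag{5}
$$

**Proposition 2.4** *If the scales of all nodes of a solution belong to $\mathcal S$, then the solution is the value of a derivation from the root.*

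**Proof.** Let $(\chi^P,v)$ be the solution, and write $V_w^\varepsilon=v^\varepsilon(o,w)$. By Lemma 2.2,

$$
0\le v(o,w)-V_w^\varepsilon\le r_w^\varepsilon\le2m\varepsilon .
$$

Together with (5), this shows that every node $w$ of $P$ satisfies

$$
V_w^\varepsilon\in\Gamma_w^\varepsilon\quad\text{if }\varepsilon\ge\varepsilon(w),
\qquad\qquad
V_w^\varepsilon\in I_w^\varepsilon\quad\text{if }\varepsilon\le\varepsilon(w). \tag{6}
$$

Call a triple $(\varepsilon,a,b)$ *admissible* if $\varepsilon\in\mathcal S$, $a$ precedes $b$ on $P$, the scales of $a$ and $b$ are at most $\varepsilon$, and the scales of all nodes between them are at least $\varepsilon$. By (6), $(\varepsilon;a,V_a^\varepsilon;b,V_b^\varepsilon)$ is then a state.

We claim that this state has a derivation whose value consists of the incidence vector of the subpath from $a$ to $b$, together with the restriction of $v^\varepsilon$ to $J(a,b)$. We use induction along the child relation.

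*Case A: no node lies between $a$ and $b$.* The required value belongs to the polytope of an arc move.

*Case B: some node $c$ between them has scale $\varepsilon$.* By (6), we may split at $c$ with $\gamma=V_c^\varepsilon$. The triples $(\varepsilon,a,c)$ and $(\varepsilon,c,b)$ are admissible, and their values add up to the required one.

*Case C: there are nodes between them, all of scale larger than $\varepsilon$.* Then the next scale $\eta\in\mathcal S$ exists, and $(\eta,a,b)$ is admissible. Summing Lemma 2.2 over $j\le\pi(a)$ gives (3) for $\alpha'=V_a^\eta$. So coarsening to the state of $(\eta,a,b)$ is a move. By the same lemma, its polytope contains the restriction of $v^\varepsilon-v^\eta$ to $J(a,b)$. Adding this to the child's value gives the required value.

This proves the claim. The triple $(0,o,o')$ is admissible, and the proposition follows. ∎

We need two further lemmas, both known in substance. The first combines the dynamic programming formulations of Martin, Rardin and Campbell [11] with the disjunctive formulation of Balas [1]. The second is due to Goemans (see Radzik [16]). We prove them in the forms used here.

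**Lemma 2.5** *Consider any finite system of states and moves with a root, an acyclic child relation, and compact sets $W(\sigma)$ satisfying (4). Suppose that each $Q_\rho$ has a bounded formulation of size $t_\rho$. Then some polytope $R\subseteq\operatorname{conv}W(\mathrm{root})$ contains the values of all derivations from the root, and has a bounded formulation of size*

$$
O\Big(\text{number of states}+\sum_\rho(1+t_\rho)\Big).
$$

**Proof.** Let $Q_\rho$ be the image of $\{\zeta: M_\rho\zeta\le b_\rho\}$ under the linear map $T_\rho$. Define $R$ as the set of points $\sum_\rho T_\rho\zeta_\rho$, where

$$
\begin{aligned}
&\mu_\rho\ge0,\qquad M_\rho\zeta_\rho\le\mu_\rho b_\rho &&\text{for every move }\rho,\\
&\sum_{\rho\text{ move of }\sigma}\mu_\rho-\sum_{\rho:\ \sigma\text{ child of }\rho}\mu_\rho=
\begin{cases}1&\text{if }\sigma\text{ is the root},\\0&\text{otherwise,}\end{cases}
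&&\text{for every state }\sigma .
\end{aligned} \tag{7}
$$

If the 1 is replaced by 0, acyclicity forces $\mu=0$, and then $\zeta=0$. So the formulation is bounded. A derivation gives a solution of (7) in which $\mu_\rho$ counts the uses of $\rho$. So $R$ contains its value.

Now take any solution of (7). Call a state active if one of its moves has $\mu_\rho>0$. For such a move, $Q_\rho$ is nonempty and all children are active. By (4) and induction, $W(\sigma)$ is nonempty for every active $\sigma$.

Let $f$ be a linear function, and let $\phi(\sigma)$ be its minimum over $W(\sigma)$. For a move $\rho$ of $\sigma$ with $\mu_\rho>0$, inclusion (4) gives

$$
f(T_\rho\zeta_\rho)\ \ge\ \mu_\rho\Big(\phi(\sigma)-\sum_{\tau\text{ child of }\rho}\phi(\tau)\Big).
$$

The other moves have $\zeta_\rho=0$. Summing and using (7), we obtain $f(\sum_\rho T_\rho\zeta_\rho)\ge\phi(\mathrm{root})$. Since $f$ is arbitrary, $R\subseteq\operatorname{conv}W(\mathrm{root})$. ∎

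**Lemma 2.6** *Let $c\in\mathbb R^p$ and $\theta>0$. As $y$ ranges over the vectors in $\{0,\pm1\}^p$ with $y\cdot c>0$, the number $\lfloor\log_2(y\cdot c/\theta)\rfloor$ takes $O(p\log 2p)$ values.*

**Proof.** Choose one vector for each value, list them by decreasing value, and keep every second one. This gives vectors $y_1,\dots,y_k$ with $y_i\cdot c\ge2\,y_{i+1}\cdot c$. Hence a positive multiple of $c$ solves

$$
(y_i-2y_{i+1})\cdot\xi\ge0\quad(i<k),\qquad y_k\cdot\xi=1 .
$$

The coefficients of this system are integers of absolute value at most 3. By Cramer's rule applied to a minimal face, it has a solution with $|\xi_j|\le3^pp!$ for all $j$. For this solution, $2^{k-1}\le y_1\cdot\xi\le p\,3^pp!$. ∎

**Proof of Theorem 2.1.** We represent each possible regeneration interval by a corridor, and then concatenate the intervals. The stocks are affine functions of $(x,v)$, so we work with $(z,x,v)$ and add the balance equations at the end.

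*Step 1: the corridors.* An *interval type* consists of

- nodes $g\in N_i$ and $g'\in N_j$ with $i<j$;
- stocks $S\in\{L_g,U_g\}$ and $S'\in\{L_{g'},U_{g'}\}$;
- an arc $e\in E_\tau$ with $i<\tau\le j$;
- a number $k'\in\mathcal K$.

There are $O(q^3K)$ types. The corridor of a type has the items $v_{i+1},\dots,v_j$, and one extra item $v_*$ with bound $C_e-B_e$. The extra item belongs to period $\tau$ and is placed directly after $v_\tau$. It represents the shortfall $C_e-x_e$. Thus $m\le n+1$.

The nodes of the corridor are the source $(g,0)$, the sink $(g',k')$, and all pairs $(w,k)$ with $w\in N_t$, $i<t<j$ and $k\in\mathcal K$. The position of a node in layer $t$ is the number of items belonging to periods $i+1,\dots,t$.

For each arc $f=(w,w')\in E_t$ with $t\ne\tau$, and each $c\in\{B_f,C_f\}$, insert a copy of $f$ with label $c$ from $(w,k)$ to $(w',k+c)$, whenever both nodes exist. In period $\tau$, do this only for $f=e$ and $c=C_e$.

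The window of an inner node $(w,k)$ in layer $t$ is the set of numbers $V$ with

$$
S+k-(d_{i+1}+\dots+d_t)-V\in[L_w,U_w]. \tag{8}
$$

The window of the sink is the single point $S+k'-(d_{i+1}+\dots+d_j)-S'$.

Map a corridor solution linearly to $(z,x,v)$ as follows. Let $z_f$ be the number of copies of $f$ used. Let $x_f$ be the sum of their labels, less $v_*$ when $f=e$. The left side of (8) is then the stock after period $t$. So the image is a feasible partial plan from node $g$ with stock $S$ to node $g'$ with stock $S'$.

Conversely, consider a regeneration interval of an extreme plan. By Observation 1.1, it has an arc $e$ such that all its other production quantities are at their bounds. It is therefore the image of a solution of one of the corridors. The distances $\delta_w$ of this solution are the clearances of the plan.

*Step 2: the scales.* By Observation 1.1, these clearances are $\{0,\pm1\}$ combinations of $p=O(q)$ numbers. For each corridor, let $\mathcal S$ consist of 0 and the scales that (5) assigns to the positive combinations. Lemma 2.6, with $\theta=2m$, gives $|\mathcal S|=O(q\log2q)$.

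Apply Lemma 2.5 to the corridor, followed by the linear map of Step 1. By Propositions 2.3 and 2.4, we obtain for each type a polytope with two properties:

- it lies in the convex hull of the feasible partial plans from $(g,S)$ to $(g',S')$;
- it contains every regeneration interval of that type that occurs in an extreme plan.

*Step 3: concatenation.* Form a second system of states and moves. Its states are the pairs $(g,S)$ with $S\in\{L_g,U_g\}$, and its root is $(g_0,s_0)$. Let $W(g,S)$ be the set of feasible partial plans from node $g$ with stock $S$ to the end of the horizon.

Each interval type is a move of $(g,S)$, with child $(g',S')$ and the polytope from Step 2. The final state has one move, with no children and polytope $\{0\}$.

Condition (4) holds for the convex hulls of the sets $W(g,S)$, because a partial plan ending at $(g',S')$ can be followed by any partial plan starting there. We apply Lemma 2.5 with these convex hulls as the state sets. Every extreme plan is the sum of its regeneration intervals, and hence the value of a derivation. The resulting polytope thus lies in $\operatorname{conv}(X)$ and contains all its extreme points, so it equals $\operatorname{conv}(X)$.

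*Step 4: the size.* Each corridor has $O(qK)$ nodes and arcs. For each scale, it has

- $O(qKn^2)$ arc moves, each of size $O(n)$;
- $O(q^3K^3n^3)$ splits, each of size $O(1)$;
- $O(q^2K^2n^4)$ coarsenings, each of size $O(n)$.

Since $n\le q$, its formulation has size $O(|\mathcal S|\,q^3K^3n^4)$. Multiplying by the number of types gives $O(|\mathcal S|\,n^4q^6K^4)$, which proves the first assertion.

For integer data, every positive clearance of an extreme plan lies between 1 and $O(qD)$. We may then let $\mathcal S$ consist of 0 and the $O(\log(qD))$ scales that (5) assigns to this range. The set $\mathcal K$ is found by a forward pass through the production rule. All states, moves and coefficients can then be listed in polynomial time. ∎

## 3 Constant Capacities and Start-ups

Consider the model with sales and safety stocks, with capacities $C_t$, minimum lot sizes $B_t$, set-up variables $y_t$ and start-up variables $w_t$. The values $s_0$ and $y_0$ are given. For $t=1,\dots,n$,

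$$
(F2)\qquad
\begin{aligned}
&s_{t-1}+x_t=d_t+v_t+s_t,\\
&0\le v_t\le u_t,\qquad L_t\le s_t\le U_t,\\
&B_ty_t\le x_t\le C_ty_t,\\
&y_t-y_{t-1}\le w_t\le\min\{y_t,\,1-y_{t-1}\},\\
&y_t,w_t\in\{0,1\}.
\end{aligned}
$$

If storage is unlimited, a redundant finite value can be used for $U_t$.

**Proposition 3.1** *If $B_t=0$ and $C_t=C$ for all $t$, the convex hull of (F2) has a formulation of size $O(n^{15}\log 2n)$. If the numbers $B_t,C_t$ take at most $\kappa$ distinct nonzero values, where $\kappa\ge1$, it has a formulation of size $(n+1)^{O(\kappa)}$.*

**Proof.** Give layer $t$ two nodes, one for each value of $y_t$, both with stock interval $[L_t,U_t]$. Join consecutive layers completely. An arc entering the node $y_t=1$ has production interval $[B_t,C_t]$, and the other arcs have $\{0\}$.

The variables $x_t,y_t,w_t$ are sums of arc variables of (F1). We have $q\le4n$ and $K\le(n+1)^\kappa$, so Theorem 2.1 applies. ∎

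No assumption on costs or prices is involved. For fixed $\kappa$, the size stays polynomial when any of the following are added, separately or together.

- **Minimum or maximum run and idle lengths.** A node also records the length of the current run.
- **A bound on the number of set-ups or start-ups.** A node also records the count so far.
- **Fixed charges on stock.** A node also records whether storage is open. Its stock interval is restricted to $\{0\}$ when storage is closed.
- **Several customer classes, or piecewise linear concave revenue.** A period is divided into subperiods, one for each class or segment, with redundant stock bounds between them. The size is then polynomial in the total number of subperiods.
- **Bounded purchases without a set-up.** A purchase $f\in[0,c]$ is a demand $-c$ together with a sale $c-f$. The bounds $c$ are arbitrary and do not count towards $\kappa$.

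## 4 Paths in Fixed Charge Networks

Path inequalities [17] are obtained by keeping the balance equations of a network along one path. Let the nodes of the path be $1,\dots,n$. Nodes $t$ and $t+1$ are joined by exactly one *link*, directed either way. Every other arc is a *side arc*, with exactly one end on the path. Let $F$ be the set of arcs that have a set-up variable. The path relaxation is

$$
(F3)\qquad
\begin{aligned}
&\sum_{a\text{ entering }t}f_a-\sum_{a\text{ leaving }t}f_a=d_t &&\text{for } t=1,\dots,n,\\
&0\le f_a\le c_ay_a,\quad y_a\in\{0,1\} &&\text{for } a\in F,\\
&0\le f_a\le c_a &&\text{for } a\notin F.
\end{aligned}
$$

**Proposition 4.1** *Suppose that (F3) has $A$ arcs, all of finite capacity, and that the side arcs in $F$ have at most $\kappa$ distinct capacities, where $\kappa\ge1$. Then its convex hull has a formulation of size $(A+2)^{O(\kappa)}$. The demands may have either sign. The capacities of the links and of the side arcs outside $F$ are arbitrary.*

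**Proof.** Start with stock 0. For each node $t$, create one period for each of its side arcs, followed by a closing period. A side arc period ends in a single node with redundant stock bounds.

A side arc in $F$ offers two choices. For $y_a=0$, the production interval is $\{0\}$. For $y_a=1$, it is $[0,c_a]$ if the arc enters $t$, and $[-c_a,0]$ if it leaves $t$. A side arc outside $F$ is a sale if it leaves $t$, and a purchase, as in Section 3, if it enters $t$.

The closing period has demand $d_t$ and no production or sales. Its final stock is the net flow from $t$ to $t+1$. It ends in a node with stock interval $[0,c_a]$ or $[-c_a,0]$, according to the direction of the link $a$. If $a\in F$, a second node with interval $\{0\}$ represents $y_a=0$. For $t=n$, there is a single node with interval $\{0\}$.

The solution set of (F3) is an affine image of the resulting set of plans. We have $q=O(A+1)$ and $K\le(2A+1)^\kappa$, so Theorem 2.1 applies. ∎

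Uncapacitated set-up arcs modelled with a common large constant give $\kappa=1$. For fixed $\kappa$ and rational data, one linear program of polynomial size therefore imposes all valid inequalities of the path relaxation.

## 5 Extensions

Formulation (F1) permits negative stock, and fixed charges for it. It does not permit different unit costs for stock and backlog, which require variables $r_t\ge\max\{0,-s_t\}$. Theorem 2.1 does not survive this addition.

**Proposition 5.1** *There are instances of (F1) with at most two nodes per layer, $q=O(n)$, and all production intervals equal to $\{0\}$ or $\{C\}$, for which every extended formulation of*

$$
\operatorname{conv}\{(z,x,v,s,r):\ (z,x,v,s)\in X,\ r\ge0,\ r\ge-s\}
$$

*has size $2^{\Omega(\sqrt n)}$.*

**Proof.** Take positive integers $c_1,\dots,c_k$ and $C$. Use $k$ blocks of five periods, with initial stock $C$, final stock 0, and redundant stock bounds in between.

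The demands in each block are $(C,0,0,C,0)$. Block $j$ has one sale $v_j\in[0,c_j]$, in its third period. Its production is $(0,C,0,C,0)$ if $y_j=1$ and $(C,0,0,0,C)$ if $y_j=0$. The rule represents this choice by two parallel paths.

The stock $\sigma_j$ at the start of block $j$ decreases from $C$ to the final stock 0, so it lies in $[0,C]$. If $y_j=1$, the first period of the block has backlog $C-\sigma_j$ and the fourth has none. If $y_j=0$, the first has none and the fourth has backlog $C-\sigma_j+v_j$. Hence

$$
\psi_j:=r_{5j-4}+r_{5j-1}-C+\sigma_j\ \ge\ (1-y_j)v_j ,
$$

with equality when $r$ is minimal.

It follows that $\psi_j\ge0$ and $\psi_j+c_jy_j-v_j\ge0$ are valid inequalities. On the face where all of them are tight, $v_j=c_jy_j$ for every $j$. This face projects onto

$$
\operatorname{conv}\Big\{y\in\{0,1\}^k:\ \sum_jc_jy_j=C\Big\}. \tag{9}
$$

We choose the numbers by a standard aggregation, as in [15]. Take 0-1 variables $\bar a_i$ for $i\le l$. For each pair $i<j$, take four 0-1 variables with

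$$
b^{00}_{ij}+b^{01}_{ij}+b^{10}_{ij}+b^{11}_{ij}=1,\qquad
b^{10}_{ij}+b^{11}_{ij}+\bar a_i=1,\qquad
b^{01}_{ij}+b^{11}_{ij}+\bar a_j=1 .
$$

Multiplying these equations by distinct powers of 5 and adding them gives one equation in $k=O(l^2)$ variables with the same 0-1 solutions. For this equation, (9) maps affinely onto the correlation polytope on $l$ variables. Every extended formulation of that polytope has size $2^{\Omega(l)}$ [7]. Since $n=5k$, the result follows. ∎

Several questions are not settled here. Proposition 5.1 uses a rule that links two production decisions, so it does not decide the constant capacity model with sales and backlogging alone. Our construction also follows the clearances of a single stock, and does not cover two items with sales that share a machine. Finally, the degree of the polynomial in Theorem 2.1 is too high for direct computation. Smaller formulations for (F2), and a description of its convex hull in the original variables, would both be useful.
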